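# The Limits of Tighter Cost Pessimism and Reward Optimism in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by tightening the estimators in optimistic–pessimistic linear programming algorithms for tabular constrained Markov decision processes. The best regret bound stated for this approach is $\widetilde{\mathcal O}(\Delta^{-1}H^{2.5}S\sqrt{AK})$, for the algorithm DOPE+ of Yu et al. (2024). Here $\Delta$ is the safety margin of the baseline policy, $H$ is the horizon, and $S,A,K$ count states, actions and episodes. We show that DOPE+ does not satisfy this bound: its regret is linear in $K$ on a noiseless instance with one state, two actions and horizon two. The cause is the cap on its reward estimator, and even the best cap leaves the regret a factor $HS$ above the stated rate. More generally, we determine the worst-case performance of the approach, up to logarithmic factors, for every count-based pessimism that is nonincreasing and decays no faster than $1/n$. Truncating the pessimism instead of the reward attains the stated rate with zero violation, and no other choice in this class improves on it.

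## 1 Introduction

In safe reinforcement learning, an agent must respect a safety requirement while it is still learning about its environment. The usual model is the constrained Markov decision process (CMDP), in which expected reward is maximized under a budget on expected cost (Altman, 1999).

Three guarantees have been studied. The weakest lets episodes below the budget offset episodes above it. The second adds up only the excesses (Efroni et al., 2020). The strongest, and our subject, requires every episode to meet the budget, given a baseline policy that does so with margin $\Delta>0$.

Progress on the third guarantee has come from linear programs with a pessimistic cost estimator and an optimistic reward estimator. Liu et al. (2021) obtained regret $\widetilde{\mathcal O}(\Delta^{-1}H^3S^{1.5}\sqrt{AK})$. The algorithm DOPE of Bura et al. (2022) saved a factor $\sqrt S$. Yu et al. (2024) tightened the estimators of DOPE and stated a further saving of $\sqrt H$ for the resulting algorithm, DOPE+. Their bound is still a reference point in recent work (Zuo and Stradi, 2026), while the lower bound inherited from unconstrained problems is $\Omega(H^{1.5}\sqrt{SAK})$ (Domingues et al., 2021). This leads to the following question.

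> *What is the smallest regret that tighter cost pessimism and reward optimism can deliver?*

**Our Contributions.** We answer the question for the template shared by DOPE and DOPE+. Its free parameters are a pessimism function, a cap on the reward estimator, and the length of an initial baseline phase. Table 1 summarizes the results.

- DOPE+ has regret at least $HK/4$ on a noiseless instance, which disproves its regret theorem. For every valid pessimism in our class, regret is linear unless the cap is $\Omega(H^2/\Delta)$. This threshold is sharp up to logarithmic factors.
- Above the required cap, we prove matching upper and lower bounds. They depend on the pessimism only through its values after $0$ and after $\lceil K/(SA)\rceil$ visits.
- A truncated pessimism gives zero violation and regret $\widetilde{\mathcal O}(\Delta^{-1}(H^{2.5}S\sqrt{AK}+H^4S^2A))$. The leading term is optimal for the template. Without a cap, this remains true for arbitrary data-dependent pessimism that keeps the baseline feasible.

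**Table 1.** Worst-case regret when $K$ exceeds a fixed polynomial in the other parameters and the baseline phase has a suitable length.

| Estimators | Previously stated | This paper |
|---|---|---|
| DOPE (monotone radius) | $\widetilde{\mathcal O}(\Delta^{-1}H^{3}S\sqrt{AK})$ | $\widetilde\Theta(\Delta^{-1}H^{3}S\sqrt{AK})$ |
| DOPE+ | $\widetilde{\mathcal O}(\Delta^{-1}H^{2.5}S\sqrt{AK})$ | $\Theta(HK)$ |
| DOPE+ with the best cap | none | $\widetilde\Theta(\Delta^{-1}H^{3.5}S^2\sqrt{AK})$ |
| Truncated pessimism | none | $\widetilde\Theta(\Delta^{-1}H^{2.5}S\sqrt{AK})$ |
| Any safe member of the class | none | $\Omega(\Delta^{-1}H^{2.5}S\sqrt{AK})$ |

The lower bounds come from how the linear program spends its budget. With a low cap, an untried action offers little reward per unit of estimated cost, so it is never tried. With a high cap, budget is spent on imagined visits to unreachable states, whose uncertainty never shrinks.

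Our lower bounds concern this family of algorithms and are not information-theoretic. Appendix A discusses further related work and the ideas we borrow.

## 2 Problem Setting

A CMDP has $S$ states, $A$ actions, horizon $H$ and a known initial distribution. We write $x=(s,a,h)$ for a state–action–step triple. The kernel $P(\cdot\mid x)$ and the reward and cost functions $f,g$, with values in $[0,1]$, are unknown. Rewards and costs are observed with independent zero-mean noise $\zeta$ satisfying $\mathbb E e^{\theta\zeta}\le e^{\theta^2/4}$. All our hard instances are noiseless.

For a policy $\pi(a\mid s,h)$ and a kernel $Q$, the occupancy measure $q^{Q,\pi}(x)$ is the probability of visiting $x$, and $V^\pi(\ell,Q)=\langle \ell,q^{Q,\pi}\rangle$. Given a budget $\bar C\in(0,H)$, let $V^*=\max\{V^\pi(f,P):V^\pi(g,P)\le\bar C\}$. For the executed policies $\pi_1,\dots,\pi_K$, put $q_k=q^{P,\pi_k}$ and
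$$\mathrm{Regret}=\sum_{k=1}^K\big(V^*-\langle f,q_k\rangle\big),\qquad \mathrm{Violation}=\sum_{k=1}^K\max\{0,\langle g,q_k\rangle-\bar C\}.$$

**Assumption 1.** A policy $\pi_b$ and its cost $\bar C_b=V^{\pi_b}(g,P)<\bar C$ are known.

Let $q_b=q^{P,\pi_b}$, $\Delta=\bar C-\bar C_b$ and $\kappa=H/\Delta\ge1$. To cover estimators that are too tight to be safe, we also use
$$\mathrm{Loss}=\mathrm{Regret}+\kappa\cdot\mathrm{Violation},$$
which equals the regret when there is no violation.

Throughout, $\delta\in(0,1)$, $L=\ln(HSAK/\delta)$ and $\bar n=\max\{1,n-1\}$. We assume $L\ge16$. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $L$.

## 3 Model Estimators

We first recall the confidence sets of Yu et al. (2024). We then define the class of estimators and the member that will turn out to be optimal.

### 3.1 Confidence Sets and Intervals

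Let $N_k(x)$ count the visits to $x$ before episode $k$. Let $\bar P_k,\bar f_k,\bar g_k$ be the empirical averages, which are zero at unvisited triples. With $t=L/\max\{1,N_k(x)-1\}=L/\bar N_k(x)$, the set $\mathcal P_k$ consists of the kernels $Q$ whose rows satisfy
$$|Q(s'\mid x)-\bar P_k(s'\mid x)|\le\epsilon_k(s'\mid x):=2\sqrt{t\,\bar P_k(s'\mid x)}+\tfrac{14}{3}t\quad\text{for all }s'.\tag{1}$$
We call such a row *allowed*. The allowed rows at a triple form a convex set. Every row is allowed at an unvisited triple, and a deterministic row of $P$ is always allowed.

Let $R(n)=\sqrt{L/\max\{1,n\}}$ and $R_k(x)=R(N_k(x))$.

**Lemma 1** (Yu et al., 2024, Lemmas 2 and 3). *With probability at least $1-4\delta$, $P\in\mathcal P_k$ for all $k$. With probability at least $1-4\delta$, $|\bar f_k-f|\le R_k$ and $|\bar g_k-g|\le R_k$ for all $k$.*

### 3.2 Function Estimators

Given a pessimism $U_k\ge0$ and a cap $B\in[4,\infty]$, the estimators are
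$$\widehat g_k=\bar g_k+R_k+U_k,\qquad \widehat f_k=\min\{B,\ \bar f_k+\kappa(3R_k+U_k)\}.\tag{2}$$

A *profile* is a nonincreasing function $U:\{0,1,\dots\}\to[0,\infty)$ such that $\bar nU(n)$ is nondecreasing. It may depend on all known parameters, including $K$. Unless stated otherwise, $U_k(x)=U(N_k(x))$ for a profile $U$. We write $u=R+U$ and $u_k=R_k+U_k$, and note that $u(0)\ge4$. Every nonnegative combination $F$ of $R$ and $U$ is nonincreasing and satisfies
$$F(n)\le\frac{n'-1}{n-1}F(n')\qquad(2\le n\le n').\tag{3}$$

Let $\varepsilon(n)=2\sqrt{SL/\bar n}+14SL/(3\bar n)$. DOPE, with the monotone radius suggested by Yu et al., has $U=2H\varepsilon$ and $B=\infty$. DOPE+ has $B=1+\sqrt L$ and
$$U^+(n)=8\sqrt H\,\varepsilon(n)+4S\sqrt{\frac{HA}{K}}+\frac{2L\sqrt{HK/A}+(19HS+2H^{1.5}S+10^4H^2S^2)L^2}{\bar n}.$$
Both functions are profiles.

A profile is *valid* if, for every CMDP and every history with $P\in\mathcal P_k$,
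$$V^\pi(g,P)\le V^\pi(g+U_k,Q)\quad\text{for all }\pi\text{ and all }Q\in\mathcal P_k.\tag{4}$$
This is the property from which DOPE and DOPE+ derive safety. The value $U^+(0)$ grows like $\sqrt K$, but validity does not require this.

**Theorem 1.** *The following profile is valid:*
$$U^\circ(n)=\min\Big\{H,\ 32S\sqrt{HAL/K}+\frac{32\sqrt{HKL/A}}{\bar n}\Big\}.$$

### 3.3 Proof Outline of Theorem 1

We compare kernels in Hellinger distance.

**Lemma 2.** *An allowed row satisfies $|\sqrt{Q(s'\mid x)}-\sqrt{\bar P_k(s'\mid x)}|\le4\sqrt t$. Hence any $Q,Q'\in\mathcal P_k$ satisfy*
$$\sum_{s'}\big(\sqrt{Q(s'\mid x)}-\sqrt{Q'(s'\mid x)}\big)^2\le\psi_k(x):=64SL/\bar N_k(x).$$

**Lemma 3.** *Let $Q,Q'$ be kernels for which the sum above is at most $\psi(x)$ at each $x$, and let $\Psi=V^\pi(\psi,Q)$. If $0\le\ell\le b$, then*
$$|V^\pi(\ell,Q')-V^\pi(\ell,Q)|\le8Hb\sqrt\Psi,\qquad V^\pi(\ell,Q')\le2V^\pi(\ell,Q)+19Hb\Psi.$$

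To prove Theorem 1, we charge the whole remaining horizon at the first visit to a poorly known triple and apply Lemma 3 to the other triples. Appendix B gives the proofs.

## 4 Algorithm

The set $\mathcal Q_k=\{q^{Q,\pi}:Q\in\mathcal P_k,\ \pi\text{ a policy}\}$ is a polytope (Efroni et al., 2020; Yu et al., 2024). Thus
$$\max\{\langle\widehat f_k,q\rangle:\ q\in\mathcal Q_k,\ \langle\widehat g_k,q\rangle\le\bar C\}\tag{5}$$
is a linear program.

> **Algorithm 1** (pessimism $U$, cap $B$, baseline phase $K_0$). For $k=1,\dots,K$:
> 1. If $k\le K_0$ or (5) is infeasible, set $\pi_k=\pi_b$.
> 2. Otherwise choose any $\pi_k$ and $P_k\in\mathcal P_k$ such that $\widehat q_k=q^{P_k,\pi_k}$ solves (5).
> 3. Execute $\pi_k$ and update the counts and averages.

We call $k$ an *LP episode* if step 2 is used. Our lower bounds hold for every $K_0$ and every tie-breaking rule. On our hard instances, the baseline is automatically feasible in LP episodes.

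**Lemma 4.** *Suppose the CMDP is noiseless and $\pi_b$ always produces the same trajectory. For any profile and any LP episode $k$, the measure $q_b$ is feasible in (5) and $u(k-1)\le1/\kappa$.*

## 5 Regret Analysis

We begin with low caps.

**Theorem 2.** *Let $H$ be even, $S\ge1$, $A\ge2$ and $\kappa\ge400$. There is a noiseless CMDP $\mathcal M_0$, depending only on $H,S,A,\Delta$, with the following property. For every profile and every cap with $4\le B\le\kappa u(0)/1600$, Algorithm 1 has $\mathrm{Regret}\ge HK/4$ with probability at least $1-\delta$.*

Since $U^+(0)\ge10^4L^2$, the theorem applies to DOPE+.

**Corollary 1.** *There is a CMDP with $S=1$ and $A=H=2$ on which DOPE+ has regret at least $K/2$ with probability at least $1-\delta$.*

**Remark 1.** Corollary 1 contradicts the regret theorem of Yu et al. (2024), but not their safety theorem. The gap is in their bound on term (II). They bound the effect of the cap by the bonuses summed along a mixture of the baseline and the optimal policy. They then apply a counting lemma that holds only along the policies actually executed. On $\mathcal M_0$, some optimal actions are never executed, so their bonuses never decrease.

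For general caps, let $m=\lceil K/(SA)\rceil$ and define
$$\Phi(U)=HK\,u(m)+H^2S^2A\,u(0)+H^{1.5}S\sqrt{AK}.\tag{6}$$
The remaining lower bounds use the following parameter range, which includes margins $\Delta=\Theta(H)$. We have not optimized constants.

**Assumption 2.** $H$ is a multiple of 4, $S\ge13$, $A\ge2$, $\kappa\ge12800$, $\delta\le1/20$, and $K\ge C_0\kappa^2H^3S^3AL$ for a sufficiently large absolute constant $C_0$.

**Theorem 3.** *Let $U$ be any profile.*

*(a) Let $K\ge SA$, $B\ge3\kappa u(0)$ and $K_0=\lceil14\kappa LKu(m)\rceil$. On every CMDP, $\mathrm{Loss}=\mathcal O(L^2\kappa\,\Phi(U))$ with probability at least $1-9\delta$. If $U$ is valid, then $\mathrm{Violation}=0$ on the same event.*

*(b) Under Assumption 2, for every $B\in[4,\infty]$ there is a noiseless CMDP on which $\mathrm{Loss}=\Omega(\min\{HK,\kappa\,\Phi(U)\})$ with probability at least $1/2$.*

For large $K$, the first term of (6) dominates for DOPE and equals $\widetilde\Theta(H^2S\sqrt{AK})$. The second dominates for $U^+$ and equals $\widetilde\Theta(H^{2.5}S^2\sqrt{AK})$. Our lower bounds for these two terms hold for the regret alone. The third term is present for every profile. Substituting $U^\circ$ completes Table 1.

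**Corollary 2.** *Take $U=U^\circ$, any $B\ge3\kappa(H+\sqrt L)$, and $K,K_0$ as in Theorem 3(a). With probability at least $1-9\delta$, there is no violation and*
$$\mathrm{Regret}=\widetilde{\mathcal O}\Big(\frac{H^{2.5}S\sqrt{AK}+H^4S^2A}{\Delta}\Big).$$

The additive term improves on the term $H^5S^3A/\Delta^2$ stated for DOPE+. The size of the cap cannot be substantially reduced.

**Corollary 3.** *In the setting of Theorem 2 with $S\ge2$, the conclusion holds for every valid profile and every cap with $4\le B\le H^2/(6400\Delta)$.*

Finally, the pessimism might use empirical variances, or even the true model. The third term of (6) survives this freedom.

**Theorem 4.** *Under Assumption 2 there is a noiseless CMDP with the following property. Let $B=\infty$, and let each $U_k\ge0$ be an arbitrary function of the history before episode $k$. With probability at least $1/2$, either $q_b$ is infeasible in some LP episode, or*
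$$\mathrm{Loss}=\Omega\big(\Delta^{-1}H^{2.5}S\sqrt{AKL}\big).$$

The initial phase of DOPE and DOPE+ is designed to exclude the first alternative.

### 5.1 The Instance for Low Caps

In $\mathcal M_0$, episodes start in a state $o$ and every transition leads to $o$. With $\gamma=200/\kappa\le1/2$, the pairs (reward, cost) are as follows.

| | $a=1$ | $a\neq1$ |
|---|---|---|
| $h\le H/2$ | $(0,\ 1/2)$ | $(1,\ 1/2+\gamma)$ |
| $h>H/2$ | $(1/2,\ 0)$ | $(1,\ 0)$ |

The baseline always plays action 1, so $\bar C_b=H/4$. In the second half, the other actions give more reward at no cost. Appendix C shows that they are never tried, because the linear program always prefers to spend its budget in the first half.

### 5.2 The Instances for High Caps

Let $\lambda=\kappa/6400\ge2$ and $d=\lfloor(S-1)/3\rfloor$, so that $d\ge\max\{4,S/4\}$. Besides the initial state $o$, fix disjoint sets $\mathcal W,\mathcal G,\mathcal G'$ of $d$ states each. The baseline always plays action 1, and $\bar C_b=H/4$.

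In $\mathcal M_1$, every action keeps the state and has reward $0$ and cost $1/4$, with two exceptions.

- *Work:* at $o$ and $h<H/2$, each action $a\ne1$ has reward $1$ and cost $1/4+1/\lambda$.
- *Spread:* at $o$ and $h=H/2$, action 2 moves to a uniform state of $\mathcal W$.

Let $\xi=H^{1.5}S\sqrt{AL/K}$ and $\omega=\xi/3200$. The instance $\mathcal M_2$ differs from $\mathcal M_1$ in three ways.

- Spreading costs $1/4+\omega$.
- *Gamble:* at $s\in\mathcal W$ and $H/2<h\le3H/4$, each action $a\ne1$ moves to a uniform state of $\mathcal G\cup\mathcal G'$.
- The cost per step is $0$ in $\mathcal G$ and $1/2$ in $\mathcal G'$.

Write $g=1/4+f/\lambda-\chi$. In $\mathcal M_1$ we have $\chi=0$, and there we set $\omega=0$. In $\mathcal M_2$, $\chi$ equals $1/4$ on $\mathcal G$, $-1/4$ on $\mathcal G'$, $-\omega$ at the spread triple, and $0$ elsewhere.

A policy that spreads with probability $z$ has $V^\pi(\chi,P)=-\omega z$. Hence $V^*=\lambda\Delta$, attained by spending the whole margin on work. If $\pi_k$ spreads with probability $z_k$, its regret is
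$$r_k=\lambda\big(\bar C-\langle g,q_k\rangle\big)+\lambda\omega z_k.\tag{7}$$

Call an LP episode *regular* if $q_b$ is feasible in (5) and $B\ge4\lambda\max_xu_k(x)$. All other episodes are regular by convention. Let $\chi_k=\max\{0,\langle\chi,\widehat q_k\rangle\}$ in LP episodes and $\chi_k=0$ otherwise. The key lemma turns uncertainty along an alternative policy into regret of the executed one.

**Lemma 5.** *Consider $\mathcal M_1$ or $\mathcal M_2$ with arbitrary $U_k\ge0$, and let $c_1=1/76800$. In a regular episode, every $q\in\mathcal Q_k$ with $\langle f,q\rangle=0$ and $\langle\chi,q\rangle\ge0$ satisfies*
$$r_k\ge\lambda\big(c_1\min\{\Delta,\langle u_k+\chi,q\rangle\}-2\chi_k\big).$$

Suitable choices of $q$ give the next two lemmas, both under Assumption 2.

**Lemma 6.** *On $\mathcal M_1$, for any profile, the following holds with probability at least $1-4\delta$. If all episodes are regular, then*
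$$\mathrm{Regret}=\Omega\big(\min\{HK,\ \kappa HKu(m)+\kappa H^2S^2Au(0)\}\big).$$

**Lemma 7.** *On $\mathcal M_2$, for arbitrary $U_k\ge0$, the following holds with probability at least $1/2$. If all episodes are regular, then $\mathrm{Loss}=\Omega(\kappa K\xi)$.*

Theorem 4 is Lemma 7 with $B=\infty$. For Theorem 3(b), apply Theorem 2 if $B\le\kappa u(0)/1600$. Otherwise $B>4\lambda u(0)$, so all episodes are regular by Lemma 4. Then apply Lemma 6 or Lemma 7, according to which part of (6) is larger.

## 6 Conclusion

The rate $\Delta^{-1}H^{2.5}S\sqrt{AK}$ is the limit of the DOPE template, up to logarithmic factors. DOPE+ does not attain it with any cap, whereas truncating the pessimism at $H$ does. A better dependence on $S$ requires a change outside the template, for example to the confidence set or to the rule that ties optimism to pessimism.

## Appendix A. Related Work

**Zero Constraint Violation.** Scaling reward optimism by the inverse safety margin goes back to Pacchiano et al. (2021) and Liu et al. (2021). Our statements about DOPE+ refer to its arXiv version. The journal version (*Reinforcement Learning Journal* 6:493–546, 2025) announces the same bound. Stradi et al. (2025) and Zuo and Stradi (2026) prove lower bounds for all safe algorithms in terms of $K$ and the safety margins. The upper bound of Zuo and Stradi allows adversarial rewards and has leading term $\widetilde{\mathcal O}(H^3S\sqrt{AK})$ divided by the Slater margin.

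**Sample Complexity.** When only the final policy must be safe, a number of samples linear in $S$ suffices (Vaswani et al., 2022; Liu et al., 2025). Liu et al. trace the extra factors in DOPE's bound to its analysis. Theorem 3 shows that the algorithm, with the monotone radius, really incurs them.

**Techniques.** The form "constant plus $c/n$" of $U^\circ$ is due to Yu et al. (2024), and Lee and Oh (2025) use a $c/n$ bonus without constraints. The truncation adapts the absorbing state of Brafman and Tennenholtz (2002). Lemma 3 combines the law of total variance (Azar et al., 2017) with a Hellinger comparison of the kind used by Wang et al. (2025). The mixture argument in Appendix D follows Bura et al. (2022). The instance $\mathcal M_2$ borrows waiting states from Domingues et al. (2021), rows with many outcomes from Jin et al. (2020), and the amplification of cost errors from Vaswani et al. (2022).

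## Appendix B. Missing Proofs for Sections 3 and 4

**Proof of Lemma 2.** Drop the arguments and let $\theta=|\sqrt Q-\sqrt{\bar P_k}|$. Then
$$|Q-\bar P_k|=\theta\big(\sqrt Q+\sqrt{\bar P_k}\big)\ge\tfrac12\theta\big(\theta+\sqrt{\bar P_k}\big).$$
If $\theta>4\sqrt t$, this exceeds $8t+2\sqrt{t\bar P_k}$, contradicting (1). The second claim follows from the triangle inequality. ∎

**Proof of Lemma 3.** Let $M=Hb$ and $V=V^\pi(\ell,Q)$. Let $W_h\in[0,M]$ be the value function of $(\pi,\ell,Q')$ at step $h$, with $W_{H+1}=0$. For $x=(s,a,h)$, let $\alpha(x)$ and $\mathbb V(x)$ be the mean and variance of $W_{h+1}$ under $Q(\cdot\mid x)$, and let $\alpha'(x)$ be its mean under $Q'(\cdot\mid x)$. Telescoping the Bellman equation gives the value difference identity
$$V^\pi(\ell,Q')-V^\pi(\ell,Q)=V^\pi(\alpha'-\alpha,Q),\tag{8}$$
which holds for $\ell$ of any sign.

With $\theta=\sqrt{Q'}-\sqrt Q$ we have $Q'-Q=2\theta\sqrt Q+\theta^2$. Centering $W_{h+1}$ at $\alpha$ and applying Cauchy–Schwarz gives $|\alpha'-\alpha|\le2\sqrt{\psi\mathbb V}+M\psi$. Put $D=V^\pi(|\alpha'-\alpha|,Q)$ and $\Sigma=V^\pi(\mathbb V,Q)$. Cauchy–Schwarz then gives $D\le2\sqrt{\Psi\Sigma}+M\Psi$.

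Take expectations over trajectories of $(\pi,Q)$. Shifting the index and using Jensen's inequality over the action,
$$\Sigma=\sum_h\mathbb E\big[W_{h+1}(s_{h+1})^2-\alpha(x_h)^2\big]\le\sum_h\mathbb E\big[(\ell+\alpha')(x_h)^2-\alpha(x_h)^2\big]\le2M(V+D).$$
Therefore $D\le\sqrt{8M\Psi V}+\sqrt{8M\Psi D}+M\Psi$. Since $\sqrt{8M\Psi D}\le D/2+4M\Psi$, we obtain
$$D\le6\sqrt{M\Psi V}+10M\Psi.$$
The second claim follows from (8) and $6\sqrt{M\Psi V}\le V+9M\Psi$. The first follows from $V\le M$ when $\sqrt\Psi\le1/8$, and is trivial otherwise. ∎

**Proof of Theorem 1.** Let $\tau=32S\sqrt{HAL/K}$, so that $U_k=\min\{H,\tau+16H\psi_k/\tau\}$. If $\tau\ge1$, then $U_k\ge1$ and (4) is trivial. Assume $\tau<1$, and let $\mathcal T=\{x:U_k(x)=H\}$.

Add an absorbing state with cost 1. Obtain $\widetilde P,\widetilde Q$ from $P,Q$ by redirecting the rows in $\mathcal T$ to this state. Coupling trajectories up to the first visit to $\mathcal T$ gives
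$$V^\pi(g,P)\le V^\pi(g,\widetilde P),\qquad V^\pi(g,\widetilde Q)\le V^\pi(g,Q)+(H-1)V^\pi(\mathbf 1_{\mathcal T},Q).$$
It also gives $q^{\widetilde Q,\pi}\le q^{Q,\pi}$ on the original triples.

The kernels $\widetilde P$ and $\widetilde Q$ differ only at original triples outside $\mathcal T$. With $\Psi=V^\pi(\psi_k\mathbf 1_{\mathcal T^c},Q)$, Lemmas 2 and 3 give
$$V^\pi(g,\widetilde P)-V^\pi(g,\widetilde Q)\le8H\sqrt\Psi\le H\tau+16H\Psi/\tau.$$
Combining these bounds, $V^\pi(g,P)\le V^\pi(g+\ell,Q)$, where $\ell=\tau+H-1$ on $\mathcal T$ and $\ell=\tau+16H\psi_k/\tau$ elsewhere. In both cases $\ell\le U_k$. ∎

**Proof of Lemma 4.** The baseline uses only deterministic rows, so $q_b\in\mathcal Q_k$ for all $k$. Let $j$ be the first LP episode. At that time, the baseline's triples have count $j-1$ and all others have count 0.

Every triple has $\widehat g_j\ge u(j-1)$, so feasibility forces $u(j-1)\le1$, and hence $j\ge2$. The baseline's triples then have $\widehat g_j\le2$, while all others have $\widehat g_j=u(0)\ge4$. Thus $q_b$ minimizes the estimated cost and is feasible, which means $Hu(j-1)\le\Delta$. Both conclusions persist because counts only increase. ∎

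## Appendix C. Proofs for Low Caps

**Proof of Theorem 2.** In $\mathcal M_0$, a policy is safe exactly when its expected number of first-half deviations from action 1 is at most $\Delta/\gamma=H/200$. Thus $V^*=H/200+H/2$. A safe policy that plays only action 1 in the second half has regret at least $H/4$. We show that every $\pi_k$ is of this kind. This is clear outside LP episodes.

*Step 1: safety.* For $h\le H/2$, we have $\widehat g_k(o,1,h)\ge1/2$, and every other triple at step $h$ has $\widehat g_k\ge1/2+\gamma$. So in an LP episode
$$\sum_{h\le H/2}\big(1-\widehat q_k(o,1,h)\big)\le H/200.\tag{9}$$
Since $\widehat q_k(o,1,h)\le\pi_k(1\mid o,h)$, the policy $\pi_k$ is safe.

*Step 2: counts.* Let $X_k\in[0,1]$ be the fraction of first-half steps of episode $k$ at which the action is not 1. By Step 1, its conditional mean is at most $0.01$. The conditional mean of $e^{X_k}$ is therefore at most $1+0.01(e-1)\le e^{0.02}$. By Ville's inequality, with probability at least $1-e^{-L}\ge1-\delta$,
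$$\sum_{j<k}X_j\le0.02(k-1)+L\quad\text{for all }k.$$
We work on this event.

Fix an LP episode $k$ and put $n=k-1$. Lemma 4 gives $R(n)\le1/\kappa$, so $n\ge\kappa^2L$ and $\sum_{j<k}X_j\le n/40$. There have thus been at most $nH/80$ first-half deviations. So at least $H/4$ first-half steps $h$ satisfy $N_k(o,1,h)\ge0.95n$. Call these steps *typical*.

*Step 3: the Lagrangian.* Assume inductively that only action 1 has been played in the second half. By linear programming duality, there is $\mu\ge0$ such that $\widehat q_k$ maximizes $\langle I,q\rangle$ over $\mathcal Q_k$, where $I=\widehat f_k-\mu\widehat g_k$. Let
$$\phi=\kappa(3R+U)-\mu u.$$
Since $B\le\kappa u(0)$, every unvisited triple has $\widehat f_k=B$, and its value of $I$ is $I_0=B-\mu u(0)$. Lemma 4 gives $\kappa(3R(n)+U(n))\le3$. So the cap is inactive at $(o,1,h)$ for $h>H/2$, and the value of $I$ there is $I_1=1/2+\phi(n)$.

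*Step 4: $I_0<I_1$.* Suppose that $I_0\ge I_1$. Since $I_1\ge-\mu$, we get $B\ge\mu(u(0)-1)\ge\mu u(0)/2$. Hence $\mu\le\kappa/800$ and $\mu\gamma\le1/4$. In particular, $\phi$ is a nonnegative combination of $R$ and $U$, with $\phi(n)\le3$.

Let $h$ be typical. By (3),
$$I(o,1,h)\le1.06\,\phi(n)-\mu/2\le\phi(n)+0.18-\mu/2.$$
Now consider $(o,2,h)$. If $\widehat f_k(o,2,h)=B$, then
$$I(o,2,h)\ge I_0-\mu(1/2+\gamma)\ge\phi(n)+1/4-\mu/2.$$
Otherwise the triple has been visited, at most $n$ times, and
$$I(o,2,h)\ge1+\phi(n)-\mu(1/2+\gamma)\ge\phi(n)+3/4-\mu/2.$$
In both cases $I(o,2,h)>I(o,1,h)$.

The triple $(o,2,h)$ has the same true successor as $(o,1,h)$ and a smaller count. So every row allowed at $(o,1,h)$ is allowed at $(o,2,h)$. We can therefore move all mass from action 1 to action 2, using the corresponding weighted average of their rows. This stays in $\mathcal Q_k$ and changes the mass of no other triple. Optimality forces $\widehat q_k(o,1,h)=0$ at every typical step, which contradicts (9).

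*Step 5: conclusion.* Every second-half triple other than $(o,1,h)$ is unvisited and so has value $I_0<I_1$. Redirecting all rows from step $H/2$ onward to $o$, and playing action 1 in the second half, is allowed and preserves the first-half masses. Optimality therefore forces $\widehat q_k(o,1,h)=1$, and so $\pi_k(1\mid o,h)=1$, for all $h>H/2$. This completes the induction. ∎

**Proof of Corollary 3.** Consider a CMDP in which $(o,2,1)$ leads to an absorbing state of cost 1, all other actions stay at $o$, and the cost at $o$ is 0. After $K-1$ episodes of action 1, the set $\mathcal P_K$ contains both $P$ and the kernel that always returns to $o$. Apply (4) to the policy that plays action 2 first and action 1 afterwards. This gives
$$H-1\le U(0)+(H-1)U(K-1).$$
If $U(K-1)\le1/2$, then $u(0)\ge H/4$ and Theorem 2 applies. Otherwise, by Lemma 4, there is no LP episode on $\mathcal M_0$, and the baseline has regret at least $H/4$ per episode. ∎

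## Appendix D. Proof of Theorem 3(a)

*Good event.* Let $X_k\in[0,1]$ be the average of $1/\bar N_k(x)$ over the $H$ triples visited in episode $k$. Summing over the successive visits to each triple gives $\sum_kX_k\le SA(3+\ln K)$. Conditionally on the past, $\mathbb E e^{-X_k}\le e^{-\mathbb EX_k/2}$. By Markov's inequality, with probability at least $1-\delta$, the conditional means sum to at most $2\sum_kX_k+2\ln(1/\delta)$. Hence
$$\sum_k\langle1/\bar N_k,q_k\rangle\le3HSAL.\tag{10}$$
We work on this event and those of Lemma 1.

Let $v=2R+U$ and $v_k(x)=v(N_k(x))$. Since $B\ge1+\kappa v(0)$,
$$g+U_k\le\widehat g_k\le g+v_k,\qquad f+\kappa v_k\le\widehat f_k\le f+2\kappa v_k.\tag{11}$$
The definitions of $R$ and of a profile give $v(n)\le v(m)(1+m/\bar n)$ for all $n$. Put $\Psi_k=\langle\psi_k,q_k\rangle$. By (10) and $m\le2K/(SA)$,
$$\sum_k\langle v_k,q_k\rangle\le\Gamma:=14LHKu(m),\qquad\sum_k\Psi_k\le192HS^2AL^2.\tag{12}$$

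*Optimism.* We have $K_0=\lceil\Gamma/\Delta\rceil$, so the baseline phase has regret at most $\kappa\Gamma+H$. For $k>K_0$, monotonicity and (12) give $\langle v_k,q_b\rangle\le\Gamma/K_0\le\Delta$.

Let $q^*$ be an optimal occupancy measure. By continuity, there is $\beta\in[0,1]$ such that $q=\beta q_b+(1-\beta)q^*\in\mathcal Q_k$ satisfies $\langle v_k,q\rangle=\beta\Delta$. By (11),
$$\langle\widehat g_k,q\rangle\le\bar C-\beta\Delta+\beta\Delta=\bar C,\qquad\langle\widehat f_k,q\rangle\ge V^*-\beta H+\kappa\beta\Delta=V^*.$$
So (5) is feasible and its value is at least $V^*$.

*Summation.* By (11) and Lemma 3, the regret of an episode $k>K_0$ is at most
$$\langle f+2\kappa v_k,\widehat q_k\rangle-\langle f,q_k\rangle\le8H\sqrt{\Psi_k}+4\kappa\langle v_k,q_k\rangle+38\kappa Hv(0)\Psi_k.$$
Since $\langle g,\widehat q_k\rangle\le\bar C$, its violation is at most $8H\sqrt{\Psi_k}$. Summing with (12) and Cauchy–Schwarz gives $\mathrm{Loss}=\mathcal O(L^2\kappa\Phi(U))$.

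If $U$ is valid, then (4) and (11) give $\langle g,q_k\rangle\le\langle\widehat g_k,\widehat q_k\rangle\le\bar C$. ∎

## Appendix E. Proofs for High Caps

**Proof of Lemma 5.** Outside LP episodes, $r_k=\lambda\Delta$ and the claim holds. Consider a regular LP episode.

Empirical averages are exact at visited triples. At unvisited triples they are zero and $u_k\ge4$. Together with $B\ge\max\{4,4\lambda u_k\}$, this gives
$$g+u_k/2\le\widehat g_k\le g+u_k,\qquad f+2\lambda u_k\le\widehat f_k\le f+3\kappa u_k.$$
Define $J(q')=\langle\widehat g_k,q'\rangle-H/4$ and $\sigma=\widehat f_k-\lambda(\widehat g_k-1/4)$. Program (5) maximizes $\lambda J(q')+\langle\sigma,q'\rangle$ subject to $J(q')\le\Delta$, and
$$\lambda(u_k+\chi)\le\sigma\le3\kappa u_k+\lambda\chi.\tag{13}$$

We first construct a good feasible point. Let $y=\min\{\Delta,\langle u_k+\chi,q\rangle\}$. Every $q'$ on the segment from $q_b$ to $q$ has $\langle f,q'\rangle=0$ and $\langle\chi,q'\rangle\ge0$. Therefore $|J(q')|\le\langle u_k+\chi,q'\rangle$ on this segment.

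Program (5) is infeasible in episode 1, so the baseline's triples have been visited. Thus $\langle u_k+\chi,q_b\rangle=J(q_b)\le\Delta$. It follows that some $q'$ on the segment has $\langle u_k+\chi,q'\rangle=y$, and hence $|J(q')|\le\Delta$.

Let $q^+\in\mathcal Q_k$ be the true occupancy measure of the policy that works at every $h<H/2$ and then plays action 1. We have $J(q^+)\ge(H/2-1)/\lambda\ge3\Delta$ and $\langle\sigma,q^+\rangle\ge0$. So a mixture of $q'$ and $q^+$, with weight at least $1/2$ on $q'$, has $J=\Delta$. By (13), its objective is at least $\lambda\Delta+\lambda y/2$. The objective of $\widehat q_k$ is at most $\lambda\Delta+3\kappa\langle u_k,\widehat q_k\rangle+\lambda\chi_k$. Hence
$$\langle u_k,\widehat q_k\rangle\ge\frac{\lambda}{3\kappa}\Big(\frac y2-\chi_k\Big).\tag{14}$$

It remains to show that this pessimism displaces work. Every triple has $\widehat g_k\ge1/4+u_k/2-\chi$. For $h<H/2$, each triple other than $(o,1,h)$ is a work triple or is unvisited, so it satisfies this bound with an additional $1/\lambda$. Also $\langle f,q_k\rangle\le\sum_{h<H/2}(1-\widehat q_k(o,1,h))$. Therefore
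$$\Delta\ge J(\widehat q_k)\ge\langle f,q_k\rangle/\lambda+\tfrac12\langle u_k,\widehat q_k\rangle-\chi_k.$$
Substitute $r_k=\lambda\Delta-\langle f,q_k\rangle$ and (14), and note that $\lambda/(12\kappa)=c_1$. ∎

In the next two proofs, call $s\in\mathcal W$ *light* in episode $k$ if at most $2K/d$ earlier episodes entered it. At least half of $\mathcal W$ is light.

**Proof of Lemma 6.** Work on the event that $P\in\mathcal P_k$ for all $k$, and fix $k$. At each light state and each $h>H/2$, a least-visited action has count at most $2K/(dA)\le8m$. Let $\pi$ play action 1 before step $H/2$, then spread, and then play least-visited actions. By (3),
$$\langle u_k,q^{P,\pi}\rangle\ge\tfrac H4u(8m)\ge\tfrac H{60}u(m).$$

Next, modify $P$ at these selected triples of light states, for $H/2<h\le3H/4$. The new row moves to a uniform state of $\mathcal G$ with probability $\rho=d/(8m)$, and stays otherwise.

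These rows are allowed. This is clear at unvisited triples. At a visited triple, $t\ge1/(8m)$, so each state of $\mathcal G$ gains at most $t$. The current state loses $\rho\le2\sqrt t$, because $m\ge HS^2$ by Assumption 2.

Call the modified kernel $Q$. Since $\rho H\le1$, under $(\pi,Q)$ the set $\mathcal G$ is entered with probability at least $\frac12(1-(1-\rho)^{H/4})\ge\rho H/16$. The last $H/4$ steps are then spent at triples that are unreachable in $\mathcal M_1$, and hence unvisited. Thus
$$\langle u_k,q^{Q,\pi}\rangle\ge\frac{\rho H^2u(0)}{64}\ge\frac{H^2S^2A\,u(0)}{4096K}.$$
Apply Lemma 5, with $\chi=0$, to the better of the two occupancy measures. Summing over $k$ and using $\lambda\Delta=H/6400$ proves the claim. ∎

**Proof of Lemma 7.** Let $\eta=c_1/10^6$. For $C_0\ge\eta^{-6}$, Assumption 2 gives $\xi\le\min\{\Delta,\eta^3\}$ and $n_0:=\eta^2K/(HSA)\ge1$.

*Step 1: the event.* Let $Y_k=\sum_{x:\bar N_k(x)\le n_0}q_k(x)/\sqrt{\bar N_k(x)}$. Summing over the successive visits to each triple gives $\mathbb E\sum_kY_k\le4HSA\sqrt{n_0}$. We assume the following:

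- $\sum_kY_k\le16HSA\sqrt{n_0}$;
- $P\in\mathcal P_k$ for all $k$;
- $\bar P_k(\mathcal G\mid x)\ge1/2-\sqrt{L/(2N_k(x))}$ for all $k$ and all visited gamble triples $x$.

By Markov's inequality, Lemma 1, and Hoeffding's inequality with a union bound over triples and counts, these hold together with probability at least $3/4-5\delta\ge1/2$.

*Step 2: favorable rows.* We claim that each gamble triple has an allowed row $Q$, supported on $\mathcal G\cup\mathcal G'$, with
$$Q(\mathcal G)\ge\tfrac12+\min\big\{\tfrac18,\ \tfrac14\sqrt{dt/2}\big\}.\tag{15}$$
If $t>1/8$, then $\epsilon_k\ge\max\{\bar P_k,1/2\}$ in every coordinate, so the uniform row on $\mathcal G$ is allowed.

Suppose $t\le1/8$, and let $p=1/(2d)$. On $\mathcal G\cup\mathcal G'$, Lemma 2 gives $\sqrt p\le\sqrt{\bar P_k}+4\sqrt t$, so $\epsilon_k\ge\sqrt{pt}$. Put $\nu=\frac12\min\{p,\sqrt{pt}\}$ and
$$Q=\tfrac12(P+\bar P_k)+\nu(\mathbf 1_{\mathcal G}-\mathbf 1_{\mathcal G'}).$$
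This is a probability vector with $|Q-\bar P_k|\le\epsilon_k$. Moreover,
$$Q(\mathcal G)-\tfrac12\ge d\nu-\tfrac12\sqrt{t/2}\ge d\nu/2,$$
where the last step uses $d\ge4$ and $t\le1/8$. This proves (15).

*Step 3: an alternative policy.* An episode contains at most one gamble, and each state of $\mathcal W$ has at least $HA/8$ gamble triples. So each light state has a gamble with count at most $64K/(HSA)$. For this gamble $dt/2\ge\xi^2/(512H^2)$, and (15) gives $Q(\mathcal G)\ge1/2+\xi/(100H)$.

Consider the policy that spreads, takes the selected gamble if its state is light, and plays action 1 otherwise. Let $q\in\mathcal Q_k$ be its occupancy measure when the selected gambles use the favorable rows and all other rows are those of $P$. It gambles with probability at least $1/2$, and at least $H/4$ steps then remain. Hence $\langle f,q\rangle=0$ and
$$\langle\chi,q\rangle\ge\frac12\cdot\frac H4\cdot\frac{\xi}{200H}-\omega=\omega.$$
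Since $\omega\le\Delta$, Lemma 5 yields
$$r_k\ge\lambda(c_1\omega-2\chi_k).\tag{16}$$

*Step 4: bounding $\chi_k$.* We have $|\chi|\le1/4$ and $\langle\chi,q_k\rangle\le0$. In an LP episode, (8) therefore gives
$$\chi_k\le\frac H4\sum_xq_k(x)\,\|P_k(\cdot\mid x)-P(\cdot\mid x)\|_1.$$
By Lemma 2 and Cauchy–Schwarz, each norm is at most $16\sqrt{SL/\bar N_k(x)}$. At a visited deterministic triple, (1) bounds it by $10SL/\bar N_k(x)$. The spread and gamble triples have total mass at most $2z_k$ under $q_k$.

Split the sum according to whether $\bar N_k(x)\le n_0$. Since $H\sqrt{SL/n_0}=\xi/\eta$,
$$\chi_k\le4H\sqrt{SL}\,Y_k+\frac{8\xi z_k}{\eta}+\frac{3\xi^2}{\eta^2}.\tag{17}$$

*Step 5: conclusion.* If $\sum_kz_k>\eta^2K$, then (7) and $\kappa\ge\lambda$ give $\mathrm{Loss}\ge\lambda\omega\eta^2K$.

Otherwise, (17) and Step 1 give $\sum_k\chi_k\le(64+8+3)\eta K\xi$. Then (16) gives
$$\mathrm{Regret}\ge\lambda K\xi\Big(\frac{c_1}{3200}-150\eta\Big)\ge\frac{c_1}{6400}\lambda K\xi.$$
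In both cases $\mathrm{Loss}=\Omega(\kappa K\xi)$. ∎
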